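# Diffusion condensation with soft kernels: linear smoothed time and cubic worst-case time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion condensation clusters a point cloud by repeatedly rebuilding a diffusion operator and applying it to the points. Huguet et al. showed that with a box kernel at the nearest-neighbor scale it is agglomerative clustering, and so stops after $N-1$ steps. They asked whether soft kernels admit a comparable equivalence, and a convergence bound governed by the number of points and the concentration of the kernel instead of its tail. We answer both questions for the Gaussian, Laplace and $\alpha$-decay kernels, at a level of concentration that does not depend on $N$ or on the data. After a random perturbation of size $\sigma$, any dataset in the unit ball of a fixed dimension condenses to one point in $O(N\log(N/\sigma\zeta))$ steps with overwhelming probability, where $\zeta$ is the merge radius. The proof shows that condensation expands volume in configuration space whenever several pairs compete to merge. The same estimate shows that almost every dataset has a binary dendrogram with an explicit asymptotic barcode. It also shows that logarithmic concentration makes most merges approximate steps of median linkage. For the Gaussian kernel with its total affinity held fixed, we determine the worst case in every dimension $d\ge2$: it is of order $N^3\log(1/\zeta)$ for small $\zeta$.

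## 1. Introduction

Diffusion condensation [3] builds a hierarchy of summaries of a dataset. Each step turns pairwise affinities into a Markov matrix, replaces every point by its average under that matrix, and merges points that have come within a distance $\zeta$. The matrix and its bandwidth are recomputed after every step, so the process is nonlinear and time-inhomogeneous.

Huguet et al. [10] analyzed this process geometrically, spectrally and topologically. Their geometric rate is set by the smallest entry of the kernel matrix, and their spectral rate assumes control of eigenvalues and degrees along the trajectory. Neither gives a useful bound when the bandwidth is local. For the box kernel at the smallest interpoint distance, they instead identify the process with hierarchical clustering, which gives $N-1$ steps wherever the points lie.

That argument breaks down for a soft kernel. All pairs of nearly minimal length then pull at once, and their forces can almost cancel. The process stalls, even though each of these pairs would merge quickly if it were alone. We bound how long such stalls can last, both in the worst case and after a small random perturbation.

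Section 2 describes the process and the results. Section 3 compares one step with the contraction of a single pair. Section 4 proves the volume inequality and the linear bound. Section 5 treats hierarchical clustering, condensation homology and the worst case.

## 2. Soft diffusion condensation

### 2.1. Notation and setup

A configuration is $X=(x_1,\dots,x_n)\in(\mathbb R^d)^n$ with $2\le n\le N$. We use the norms $\|X\|=\max_i|x_i|$ and $\|X\|_1=\sum_i|x_i|$. A *pair* $f=\{i,j\}$ has length $|f|=|x_i-x_j|$, and $r(X)=\min_f|f|$. The volume of the unit ball is $\omega_d$. The letter $C$ denotes absolute constants that may change from line to line.

A *profile* is a continuous function $k:[0,\infty)\to(0,1]$ with $k(0)=1$ and $k(\infty)=0$, which is $C^1$ with $k'<0$ on $(0,\infty)$. Put
$$\kappa=k(1),\qquad g(u)=-uk'(u),\qquad L=\frac{g(1)}{\kappa},\qquad \mu=\log\frac{1+\kappa}{1-\kappa}.$$
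We call $L$ the *concentration* of the kernel. Given a scale $\rho>0$ and a density normalization exponent $\beta\in[0,1]$, let
$$u_{ij}=\frac{|x_i-x_j|}{\rho},\qquad K_{ij}=k(u_{ij}),\qquad q_i=\sum_jK_{ij},\qquad P_{ij}=\frac{K_{ij}q_j^{-\beta}}{\sum_lK_{il}q_l^{-\beta}}.\tag{2.1}$$
For $f=\{i,j\}$ we also write $u_f$, $K_f$ and $g_f=g_{ij}=g(u_{ij})$.

### 2.2. Related work and open questions

For $\beta=0$ and a fixed scale, the iteration $X\mapsto PX$ is blurring mean shift, whose convergence is studied in [5, 14]. With the box kernel it is the Hegselmann–Krause model. Polynomial bounds are known for that model, and the regular polygon is a standard slow example [2, 11]. Our worst-case argument builds on the energy method of these works.

Pairwise merging has also been studied for self-attention, a closely related system on the sphere. Geshkovski et al. [8] obtain successive merges for a modified dynamics started from specially prepared configurations. Bruno et al. [4] follow a unique closest pair until just before its collision. Both results fix the number of points and send the temperature to zero, so that one pair dominates. We keep the kernel fixed while $N$ grows, and arbitrarily many pairs may compete.

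Our probabilistic framework is smoothed analysis [13]. Excluding exceptional collisions by measuring the flux through a small cross-section is an idea from celestial mechanics [7, 12], where the flow preserves volume.

We address the two questions left open in [10, §5.4 and §6]. Does the link with hierarchical clustering survive for soft kernels? Can their convergence time be bounded through the number of points and the concentration of the kernel?

### 2.3. Theoretical contributions

Let the data lie in a ball of diameter $D$. Our main result, Theorem 4.3, shows that after a perturbation of size $\sigma$ a concentrated kernel needs at most
$$C\kappa^{-1}N\log\frac{ND^2}{\sigma\zeta}$$
steps, with probability at least $1-N^{-N}$. For comparison, the tail bound of [10, §3.2] is exponential in $(D/\zeta)^2$ for a Gaussian kernel at the nearest-neighbor scale.

Theorem 5.2 quantifies the agreement with median linkage, without any assumption on gaps between distances. Theorem 5.4 gives the asymptotic barcode of almost every dataset and shows that the order $N\log(1/\zeta)$ is optimal. Theorem 5.5 gives matching cubic bounds for unperturbed data, for the Gaussian kernel under rule (A) below.

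### 2.4. Algorithm

When $r(X)>0$, we choose the scale by one of two rules.

- **(N) Nearest neighbor:** $\rho=r(X)$.
- **(A) Total affinity:** $\rho\in(0,r(X)]$ is the unique solution of $\sum_fk(|f|/\rho)=\kappa$.

Rule (N) is the rule of [10, §5.4]. Rule (A) is a smooth version of it, since for the box kernel $r(X)$ is the smallest scale at which the total affinity reaches $k(1)$. Kernel sums are also used for bandwidth selection in [6].

Write $F(X)=PX$, and set $F(X)=X$ if $r(X)=0$. As in the analysis in [10], each operator is applied once.

> **Algorithm 1.** Input: $N$ points and a merge radius $\zeta>0$. While at least two points remain:
> 1. If $r(X)\le\zeta$, replace a closest pair by its midpoint, breaking ties lexicographically.
> 2. Otherwise, perform the diffusion step $X\leftarrow F(X)$.

Let $M_f$ be the linear map that replaces the pair $f$ by its midpoint. A *phase* is a maximal run of diffusion steps, possibly empty, followed by one merge. Each phase is finite: while $r>\zeta$ the entries of $P$ are bounded below, so the diameter decays geometrically. Let $t_j$ be the number of diffusion steps before the $j$th merge, and let $T=t_{N-1}$.

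### 2.5. Kernels

Fix a sufficiently large absolute constant $C_0$. The constants $C$ below do not depend on it. Put $\Delta=\min(N,4^d)$.

**Definition 2.1 (Concentrated kernel).** A profile is *concentrated* if

1. on $[1,\infty)$ we have $g(u)\ge Lu\,k(u)$, and $u^{L/2}g(u)$ is nonincreasing;
2. $L\ge C_0d$ and $\kappa\le 1/(C_0d\Delta L)$.

The $\alpha$-decay kernel of bandwidth $\rho\,\Theta^{-1/\alpha}$ has profile $k(u)=e^{-\Theta u^\alpha}$, with $\kappa=e^{-\Theta}$ and $L=\alpha\Theta$. It satisfies the first condition whenever $\alpha\ge1$ and $\Theta\ge2$. In particular, the Gaussian kernel ($\alpha=2$) and the Laplace kernel ($\alpha=1$) are concentrated for all $N$ once $\Theta$ exceeds a constant multiple of $d$.

If $\alpha\ge C_0d$, we may take $e^{\Theta}=(C_0d\Delta\alpha)^2$. Then $\kappa^{-1}$ is polynomial in $N$, $d$ and $\alpha$. Moreover, under rule (N) the bandwidth tends to $r(X)$ as $\alpha\to\infty$.

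Through Section 5.2, the kernel is concentrated, $\beta\in[0,1]$ is arbitrary, and either rule may be used.

## 3. Geometric properties of a condensation step

Let $r(X)>0$ and let $e$ be a closest pair. We measure the *competition* that $e$ faces by
$$S(X)=\sum_{f\ne e}g_f=\sum_fg_f-\max_fg_f .$$
This is a continuous function of $X$. We also put
$$R(X)=\max_i\sum_{j:\,u_{ij}>5/4}u_{ij}g_{ij},\qquad \eta=2\Delta L\kappa .$$
Note that $d\eta\le2/C_0$ and $2\kappa\le\mu\le3\kappa$. The following packing estimate is proved in Appendix A.

**Lemma 3.1.** For every $i$,
$$\sum_{j:\,u_{ij}>5/4}u_{ij}^2g_{ij}\le\frac{\kappa}{100},\qquad \sum_{j\ne i}u_{ij}g_{ij}\le\eta,\qquad \sum_{j\ne i}u_{ij}K_{ij}\le\frac\eta L .$$

Write $P_{ij}=K_{ij}\phi_{ij}(K)$ in (2.1). Consider the convex set of symmetric nonnegative matrices with unit diagonal and off-diagonal row sums at most $\eta$. On this set, every $q_i$ and every denominator in (2.1) is $1+O(\eta)$. Differentiating in a direction $H$ therefore gives
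$$|\phi_{ij}-1|\le C\eta,\qquad |D\phi_{ij}[H]|\le C\max_l\sum_m|H_{lm}|.\tag{3.1}$$
In particular $P_{ij}\le2K_{ij}$, and so
$$\|F(X)-X\|\le4\Delta\kappa\,r(X).\tag{3.2}$$

Let $K^0$ be the kernel matrix with $K^0_e=\kappa$ and $K^0_f=0$ for $f\ne e$, and let $P^0$ be its diffusion operator. This operator moves each endpoint of $e$ a fraction $p=\kappa/(1+\kappa)$ of the way toward the other, and fixes all remaining points. It preserves the midpoint of $e$, and $\det P^0=1-2p=e^{-\mu}$. Below, primes denote quantities evaluated at $F(X)$.

**Lemma 3.2.** There is an absolute constant $C_1$ such that, with $\xi=C_1S/L$,

- (a) $\sum_{i,j}|P_{ij}-P^0_{ij}|\le\xi$ and $\|F(X)-P^0X\|_1\le\xi r$;
- (b) $|e|'\le re^{-\mu+\xi}$, and $|f|'\ge|f|e^{-\mu/2-\xi}$ for $f\ne e$;
- (c) $|\log(r'/r)+\mu|\le\xi$.

*Proof.* For $f=\{i,j\}\ne e$ we have $P_{ij}|f|\le2\rho u_fK_f\le2rg_f/L$. Under either rule,
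$$0\le\kappa-K_e\le\sum_{f\ne e}K_f\le S/L.\tag{3.3}$$
By (3.1), the two entries of $P-P^0$ indexed by $e$ are therefore at most $CS/L$ in absolute value. Hence
$$\sum_{i\ne j}|P_{ij}-P^0_{ij}|\,|x_i-x_j|\le CrS/L .$$
The rows of $P-P^0$ sum to zero, so (a) follows.

Write $e=\{a,b\}$. In $P^0X$ this pair has length $e^{-\mu}r$, and pairs disjoint from it are unchanged. Let $f=\{a,l\}$ with $l\ne b$. The inequality $|x_l-x_b|\ge r$ gives $2\langle x_l-x_a,x_b-x_a\rangle\le|f|^2$. Thus
$$|x_l-x_a-p(x_b-x_a)|^2\ge(1-p)|f|^2\ge e^{-\mu}|f|^2 .$$
The same holds for pairs containing $b$. This proves (b) and (c) for $P^0X$ with no error term. By (3.2), all lengths in $F(X)$ are at least $r/2$, as are those in $P^0X$. Their logarithms therefore differ by at most $CS/L$. ∎

Call $X$ *decided* if $S(X)\le\kappa$. The next lemma shows that diffusion steps preserve this property.

**Lemma 3.3.** If $X$ is decided, then $e$ is the unique closest pair of both $X$ and $F(X)$, and $u_e\le5/4$. Moreover,
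$$r'\le e^{-\kappa}r,\qquad u_f'\ge e^{\kappa/3}u_f\quad(f\ne e),\qquad S'\le e^{-\kappa}S .$$

*Proof.* By (3.3), $K_e\ge\kappa/2$. Since $-k'\ge Lk$ on $[1,\infty)$, this gives $u_e\le5/4$. It also gives $g_e\ge L\kappa/2>S$, so no other pair ties with $e$.

We have $\xi\le\kappa/6$. Lemma 3.2 then shows that $e$ remains the unique closest pair and that $r'\le e^{-\kappa}r$. Put $\rho^*=e^{-3\mu/4}\rho$. Lemma 3.2, together with $|f|'\le|f|+(p+\xi)r$, gives
$$\frac{|e|'}{\rho^*}\le e^{-\kappa/3}u_e,\qquad e^{\kappa/3}u_f\le\frac{|f|'}{\rho^*}\le e^{5\kappa}u_f\quad(f\ne e).$$

We claim that $\rho'\le\rho^*$. This is immediate if $|e|'\le\rho^*$, which always holds under rule (N). Otherwise we are using rule (A), and all the ratios above are at least $1$. Since $g$ is nonincreasing there,
$$\sum_fk(|f|'/\rho^*)\ge\kappa+\tfrac13\kappa g_e-5\kappa S\ge\kappa ,$$
which proves the claim. The bound on $u_f'$ follows, and then $S'\le e^{-L\kappa/6}S$ by Definition 2.1. ∎

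## 4. Volume properties of the condensation process

### 4.1. A simple model

The mechanism is easiest to see in the flow $\dot x_i=\sum_jK_{ij}(x_j-x_i)$ at a fixed scale. Its divergence is
$$2\sum_f(g_f-dK_f).$$
Although every force is attractive, the divergence is positive where the kernel decays faster than $u^{-d}$. This is the sign computation behind Earnshaw's theorem in electrostatics. Trajectories stay in a bounded set, so only a small set of them can expand volume for a long time.

To use this idea for Algorithm 1, we must account for the dependence of the scale on the data, the normalization, the discrete steps and the merges. The first of these cancels the expansion due to the closest pair. We show that the expansion due to its competitors survives.

### 4.2. The condensation map

**Theorem 4.1.** The map $F$ is a bi-Lipschitz homeomorphism of $(\mathbb R^d)^n$. For almost every $X$ and all $t\ge1$,
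$$\det DF^t(X)\ \ge\ \frac12\left(\frac{r(F^tX)}{r(X)}\right)^{d}\exp\Big(\frac13\sum_{s<t}S(F^sX)\Big).\tag{4.1}$$

*Proof.* Let $\Sigma$ be the proper algebraic set on which some length vanishes or two lengths coincide. The map $F$ is $C^1$ off $\Sigma$. It is continuous everywhere, by (3.2).

*Step 1: the derivative.* For a variation $V=(v_i)$, the derivative of $\log|f|$ is
$$\delta_f[V]=\langle x_j-x_i,v_j-v_i\rangle/|f|^2,\qquad f=\{i,j\}.$$
The derivative of $\log\rho$ is $\sum_o\pi_o\delta_o$ for a probability vector $\pi$ on pairs. Under (N) we have $\pi_e=1$, and under (A) we have $\pi_o=g_o/\sum_fg_f$. Hence $DK=\sum_o\pi_oH^o$, where
$$H^o_f[V]=-g_f\big(\delta_f[V]-\delta_o[V]\big).$$
Note that $H^o_o=0$. Viewing $P$ as a function of $K$, we obtain
$$DF=P+\sum_o\pi_oG^o,\qquad (G^oV)_i=\sum_{j\ne i}DP\big[H^o[V]\big]_{ij}(x_j-x_i).$$
Define
$$(\bar G^oV)_i=\sum_{j\ne i}H^o_{ij}[V](x_j-x_i),\qquad h^o(V)=\max_i\sum_{j\ne i}|H^o_{ij}[V]|\,|x_j-x_i|.$$
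Since $DP[H]_{ij}=H_{ij}\phi_{ij}+K_{ij}D\phi_{ij}[H]$, Lemma 3.1 and (3.1) give
$$\|\bar G^oV\|\le h^o(V),\qquad\|(G^o-\bar G^o)V\|\le C\eta\,h^o(V).\tag{4.2}$$

*Step 2: injectivity.* We have $|\delta_f[V]|\le2\|V\|/\rho$, so $h^o(V)\le4\eta\|V\|$. Therefore $\|DF-I\|\le C\eta\le\frac12$ off $\Sigma$. A segment with an endpoint outside $\Sigma$ meets $\Sigma$ in finitely many points. By continuity, $F-I$ is globally $\frac12$-Lipschitz. This proves the first assertion. It also shows that $F$ preserves $\{r>0\}$ and that almost every orbit avoids $\Sigma$.

*Step 3: a norm that controls traces.* For a linear map $E$ on configurations, put
$$|E|_*=\sum_l\sup\{\|EV\|:\ |v_l|=1,\ v_i=0\text{ for }i\ne l\}.$$
Then $|\operatorname{tr}E|\le d|E|_*$, and $|AE|_*\le\|A\|\,|E|_*$ for every linear map $A$. If $V$ is a unit vector supported at $l$, then $|\delta_f[V]|\le\mathbf 1_{l\in f}/|f|$. Hence
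$$h^o(V)\le\sum_{f\ni l,\ f\ne o}g_f+\mathbf 1_{l\in o}\max_i\sum_{f\ni i,\ f\ne o}u_fg_f .$$
Put $S^o=\sum_{f\ne o}g_f$. The last maximum is at most $\frac54S^o+R$. Summing over $l$ and using (4.2), we get
$$|\bar G^o|_*\le C(S^o+R),\qquad|G^o-\bar G^o|_*\le C\eta(S^o+R).\tag{4.3}$$

*Step 4: the main term.* For $f=\{i,j\}$, let $Z_f$ be the variation with entry $x_j-x_i$ at $i$, entry $x_i-x_j$ at $j$, and zeros elsewhere. Then $\bar G^o$ is the sum over $f\ne o$ of the rank-one maps $V\mapsto H^o_f[V]Z_f$. Since $\delta_f[Z_f]=-2$,
$$\operatorname{tr}\bar G^o=\sum_{f\ne o}g_f\big(2+\delta_o[Z_f]\big).$$
The term $\delta_o[Z_f]$ vanishes unless $f$ shares an endpoint with $o$. In that case its absolute value is at most $|f|/|o|\le u_f$. Splitting the sum at $u_f=5/4$ gives
$$\operatorname{tr}\bar G^o\ge\tfrac34S^o-2R.\tag{4.4}$$

*Step 5: the determinant.* Let $\bar S=\sum_o\pi_oS^o$. Since $g_e$ is the largest of the $g_f$, we have $\bar S\ge S$. Put $E=DF-P^0$. By Lemma 3.2(a), (4.3) and (4.4),
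$$|E|_*\le C(\bar S+R),\qquad \operatorname{tr}E\ge\tfrac34\bar S-2R-d\xi-Cd\eta(\bar S+R).$$
On configurations, $P^0$ has determinant $e^{-d\mu}$. Also, $\|(P^0+sE)^{-1}-I\|\le C\eta$ for $0\le s\le1$. Therefore
$$\log\det DF=-d\mu+\int_0^1\operatorname{tr}\big((P^0+sE)^{-1}E\big)\,ds\ \ge\ -d\mu+\operatorname{tr}E-Cd\eta|E|_* .$$
Now apply Lemma 3.2(c). Since $d/L$ and $d\eta$ are at most $2/C_0$, we obtain
$$\log\det DF\ge d\log(r'/r)+\tfrac12S-3R.\tag{4.5}$$

*Step 6: summation along an orbit.* At an undecided configuration, $R\le\kappa/100\le S/100$, so $\frac12S-3R\ge\frac13S$. Once the orbit is decided it stays decided. After $s$ further steps, Lemmas 3.1 and 3.3 give $R\le e^{-s\kappa/3}\kappa/100$. The sum of $3R$ over all decided steps is thus less than $\log2$. Summing (4.5) proves (4.1). ∎

### 4.3. Convergence rates

Fix a closed ball $B\subset\mathbb R^d$ of diameter $D\ge\zeta$. Both operations of Algorithm 1 keep points in $B$.

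**Definition 4.2.** A random dataset in $B^N$ is *$\sigma$-smooth* if its joint density is at most $(\omega_d\sigma^d)^{-N}$. We then write $\Gamma=\log N+d\log(D/\sigma)$.

Necessarily $\sigma\le D/2$. One example is an arbitrary dataset whose points are moved independently and uniformly within balls of radius $\sigma$ contained in $B$. Another is an i.i.d. sample from any bounded density on $B$.

Let $\Xi_j$ be the sum of $S$ over the diffusion steps of phase $j$, and let $\Xi=\sum_j\Xi_j$.

**Theorem 4.3.** For a $\sigma$-smooth dataset, with probability at least $1-N^{-N}$,
$$\Xi\le CN\Gamma\qquad\text{and}\qquad T\le N+\frac N\mu\Big(\log\frac D\zeta+\frac{C\Gamma}{L}\Big).$$
In particular, $T\le C\kappa^{-1}N\log\big(ND^2/(\sigma\zeta)\big)$.

The data are perturbed only once, so we must show that the merges do not use up the randomness. Let $\Psi_\zeta(X)$ be the configuration after one phase started at $X$, and let $\Xi_1(X)$ be the competition accumulated in that phase.

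**Lemma 4.4.** For $2\le n\le N$ and every Borel function $\varphi\ge0$,
$$\int_{B^n}e^{\Xi_1(X)/6}\varphi(\Psi_\zeta X)\,dX\le CdN^3\omega_dD^d\int_{B^{n-1}}\varphi(Y)\,dY .$$

*Proof.* Set $\varphi=0$ outside $B^{n-1}$. It suffices to treat the configurations whose phase merges a given pair $f=\{a,b\}$, with $N$ in place of $N^3$.

We use the coordinates $Z\mapsto(Y,z)=(M_fZ,z_a-z_b)$, which preserve Lebesgue measure. Phases with no diffusion step contribute at most $\omega_d\zeta^d\int\varphi$.

Suppose that the phase has $t\ge1$ steps, and put $Z=F^tX$. Then $r(Z)=|z|$, and (3.2) gives
$$(1-8\Delta\kappa)\zeta\le|z|\le\zeta.\tag{4.6}$$
For each $t$, change variables from $X$ to $Z$ using Theorem 4.1. After summing over $t$, the contribution of these phases is at most
$$2\int_{(4.6)}\varphi(Y)\,|z|^{-d}\,W(Z)\,dY\,dz,$$
where
$$W(Z)=\sum_{t\ge1:\ r(F^{-t}Z)\le D}r(F^{-t}Z)^d\exp\Big(-\frac16\sum_{s=1}^tS(F^{-s}Z)\Big).$$

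By Lemma 3.3, the times $t\ge1$ at which $F^{-t}Z$ is decided form an initial interval. On that interval $r(F^{-t}Z)$ grows by a factor of at least $e^\kappa$ per step. These terms therefore sum to at most $2D^d/\kappa$. At every later time the inner sum grows by at least $\kappa$, so the remaining terms sum to at most $6D^d/\kappa$. Hence $W\le8D^d/\kappa$.

Finally, the integral of $|z|^{-d}$ over the shell (4.6) is at most $16\Delta\kappa\,d\omega_d$. The factors of $\kappa$ cancel, and $\Delta\le N$. ∎

*Proof of Theorem 4.3.* Apply Lemma 4.4 repeatedly, taking $\varphi$ to be the exponential of one sixth of the competition in all later phases. This gives
$$\int_{B^N}e^{\Xi/6}\,dX\le(CdN^3\omega_dD^d)^N .$$
For a $\sigma$-smooth dataset it follows that
$$\mathbb E\,e^{\Xi/6}\le\big(CdN^3(D/\sigma)^d\big)^N\le e^{CN\Gamma}.$$
By Markov's inequality, $\Xi\le CN\Gamma$ outside an event of probability at most $e^{-N\Gamma}\le N^{-N}$.

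Suppose that phase $j$ has $s\ge1$ steps. Before its last step we have $r>\zeta$, so Lemma 3.2(c) gives
$$\zeta<D\exp\big(-\mu(s-1)+C_1\Xi_j/L\big).$$
Solving for $s$ and summing over the phases bounds $T$. The last assertion uses $\mu\ge2\kappa$ and $L\ge d$. ∎

**Remark 4.5.** The closest pair need not dominate. In a slightly perturbed lattice with $N\gg L$, at least order $N$ pairs have almost the same affinity, and a single step has $S\gg L\kappa$. Theorem 4.3 bounds the competition summed over the whole run.

## 5. Topological properties of soft condensation

### 5.1. Hierarchical clustering

Median linkage [9] repeatedly replaces a closest pair by its midpoint. It is the method that the box kernel reproduces in [10, §5.4] when the merge radius is positive. We adapt the notion of approximate linkage in [1] so that it also accounts for the movement of the points.

**Definition 5.1.** A phase that starts at $X$ and merges $f$ is a *$\theta$-approximate linkage step* if
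$$|f|\le(1+\theta)\,r(X)\qquad\text{and}\qquad\|\Psi_\zeta X-M_fX\|_1\le\theta\,r(X),$$
where $|f|$ is measured in $X$.

The second condition bounds the sum of the errors over all points.

**Theorem 5.2.** On the event of Theorem 4.3, for every $\theta\in(0,1]$, all but at most $CN\Gamma/(\theta L)$ phases are $\theta$-approximate linkage steps.

*Proof.* A phase with no diffusion step is an exact linkage step. Consider a phase $X_0,\dots,X_s$ with $s\ge1$ that merges $f$. Put $\delta=\sum_{t<s}\xi_t=C_1\Xi_j/L$, and suppose that $\delta\le1$. By Lemma 3.2(c), $r_t\le e^\delta r_0$ throughout the phase.

Let $v_t=|f|_t/r_t\ge1$, so that $v_s=1$. If the chosen closest pair $e_t$ equals $f$, then $v_{t+1}\ge v_t=1$. Otherwise Lemma 3.2 gives
$$\log v_{t+1}\ge\log v_t+\mu/2-2\xi_t .$$
Let $J$ be the number of steps of the second kind. Summing, we get $\log v_0+\mu J/2\le2\delta$. In particular $v_0\le e^{2\delta}\le1+7\delta$ and $\mu J\le4\delta$.

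When $e_t=f$ we have $M_fP^0X_t=M_fX_t$. At the other steps, $\|P^0X_t-X_t\|_1=2pr_t\le\mu r_t$. Since $M_f$ does not increase $\|\cdot\|_1$, Lemma 3.2(a) yields
$$\|M_fX_s-M_fX_0\|_1\le e^\delta r_0(\delta+\mu J)\le14\delta r_0 .$$
A phase that is not $\theta$-approximate must therefore have $C_1\Xi_j/L>\theta/14$. The bound $\Xi\le CN\Gamma$ finishes the proof. ∎

**Remark 5.3.** Fix $d$ and $\theta$, and let $D/\sigma$ and $D/\zeta$ be polynomial in $N$. An $\alpha$-decay kernel with $\alpha$ a large multiple of $\log N$ then makes all but a fraction $\theta$ of the phases $\theta$-approximate. With $\Theta$ chosen as in Section 2.5, it runs for $O(N\log^3N)$ steps. The comparison is made phase by phase, and does not assert that the two final trees are equal.

### 5.2. Condensation homology

Let each of the $N$ original labels follow the point into which it has been merged. The condensation filtration of [10, §5.2] at time $t$ is the union, over all times up to $t$, of the Vietoris–Rips complexes of these labels at scale $\zeta$. We describe it for a fixed kernel and generic data.

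**Theorem 5.4.** There is an open set $\mathcal G_N\subset(\mathbb R^d)^N$ of full measure with the following property. For each dataset in $\mathcal G_N$ and all sufficiently small $\zeta$:

1. at each merge exactly one pair is within distance $\zeta$, and the sequence of merged pairs does not depend on $\zeta$;
2. the finite bars of condensation homology are $[0,t_j)$, $1\le j<N$, where
$$t_j=\frac j\mu\log\frac1\zeta+O(1)\qquad(\zeta\to0);$$
3. the filtration has no homology in positive degrees.

*Proof.* Let $U_n$ be the set of configurations with $r(X)>0$ and $S(F^tX)<\kappa$ for some $t$. It is open. If $r(X)>0$, then $r(F^tX)>0$ for all $t$, so $\Xi_1(X)$ increases to $\sum_{t\ge0}S(F^tX)$ as $\zeta\downarrow0$. The constant in Lemma 4.4 does not depend on $\zeta$. By monotone convergence this series is finite almost everywhere, so $U_n$ has full measure.

Near any $X\in U_n$, all orbits are decided at a common time and have a common closest pair $e$ at that time. From then on, Lemma 3.3 and (3.2) show that $r$, $S$ and the step sizes decay geometrically, uniformly on the neighborhood. Hence $\Psi_0=M_e\lim_tF^t$ is a continuous map on $U_n$.

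Now let $\zeta\to0$ and $X^\zeta\to X\in U_n$. The length of the phase started at $X^\zeta$ tends to infinity. That phase eventually merges $e$, its competition stays bounded, and
$$\Psi_\zeta(X^\zeta)\to\Psi_0(X).\tag{5.1}$$

Apply Lemma 4.4 to the indicator of an open set $O$ and use Fatou's lemma. We get
$$\operatorname{vol}(B^n\cap\Psi_0^{-1}O)\le CdN^3\omega_dD^d\operatorname{vol}(O).$$
Since $B$ is arbitrary, preimages of null sets under $\Psi_0$ are null. Define $\mathcal G_1=\mathbb R^d$ and $\mathcal G_n=\Psi_0^{-1}(\mathcal G_{n-1})$. By induction these sets are open and have full measure.

For a dataset in $\mathcal G_N$, (5.1) shows that the starting configuration of every phase converges to a configuration of distinct points. This proves the first assertion. Each phase starts with $r$ bounded away from zero, reaches $r\in[\zeta/2,\zeta]$, and has bounded competition. By Lemma 3.2(c), its length is $\mu^{-1}\log(1/\zeta)+O(1)$, which proves the second assertion. By the first assertion, every complex in the filtration is a disjoint union of full simplices, one for each cluster. This proves the third. ∎

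### 5.3. Persistent homology and the worst case

We now drop both the perturbation and Definition 2.1. In this subsection we use the Gaussian profile $k(u)=e^{-\Theta u^2}$, with $\beta=0$, rule (A), and any $\kappa=e^{-\Theta}\le\frac12$.

Let $\ell_1(X)\le\dots\le\ell_{n-1}(X)$ be the finite death times in the degree-zero Vietoris–Rips persistence diagram of $X$. Thus $\ell_j\le b$ exactly when the graph of pairs of length at most $b$ has at most $n-j$ components. It follows that $|\ell_j(X)-\ell_j(Y)|\le2\|X-Y\|$. Our potential function is
$$\operatorname{Pers}(X)=\sum_j\log\big(1+\ell_j(X)/\zeta\big).$$

**Theorem 5.5.** For every dataset $X$ of $N$ points and diameter $D$, in any dimension,
$$T\le\frac{CN^2}\kappa\big(\operatorname{Pers}(X)+N^2\log N\big)\le\frac C\kappa\Big(N^3\log\Big(1+\frac D\zeta\Big)+N^4\log N\Big).$$
For a regular polygon with $N\ge4$ vertices and side length $r_0>\zeta$,
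$$T\ge\frac{N^3}{16\pi^2\kappa}\log\frac{r_0}\zeta .$$

The proof rests on a decay estimate for the scale, proved in Appendix B. For a configuration of $n$ distinct points, put
$$\Lambda=\log(n/\kappa),\qquad b=5\rho\sqrt{\Lambda/\Theta},\qquad m=\#\{j:\ell_j\le b\}.$$

**Lemma 5.6.** We have $r\le b\le5n\rho$, so that $m\ge1$. Moreover,
$$\|F(X)-X\|\le\kappa b\qquad\text{and}\qquad\sum_fK_f|f|^2\le2\kappa\Lambda\rho^2/\Theta .$$
If $r'>0$, then $\log(\rho/\rho')\ge\kappa/(900mn^2)$.

*Proof of Theorem 5.5.* Consider a phase $X_0,\dots,X_s$ on $n$ points with $s\ge1$. Put $a_t=\kappa/(900m_tn^2)\le1$ for $t<s$. By Lemma 5.6, the scale decays at rate at least $\kappa/(900n^3)$. Summing the step sizes gives
$$\|X_s-X_t\|\le Cn^4\rho_t\qquad(t<s).\tag{5.2}$$

Fix $j\le n-1$. We claim that
$$\sum_{t<s:\ m_t\ge j}a_t\le\log\frac{\zeta+\ell_j(X_0)}{\zeta+\ell_j(X_s)}+C\log n.\tag{5.3}$$
If the sum is empty, this follows from (5.2) with $t=0$, since $\rho_0\le\ell_j(X_0)$. Otherwise let $w$ be its last index. By Lemma 5.6 the sum is at most $1+\log(\rho_0/\rho_w)$. We also have $\zeta<r_w\le\ell_j(X_w)\le5n\rho_w$. Hence (5.2) gives $\zeta+\ell_j(X_s)\le Cn^4\rho_w$. Together with $\rho_0\le\ell_j(X_0)$, this proves (5.3).

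Summing over $j$, we obtain
$$\frac{\kappa s}{900N^2}\le\sum_{t<s}m_ta_t\le\operatorname{Pers}(X_0)-\operatorname{Pers}(X_s)+CN\log N .$$
A merge moves two points by at most $\zeta/2$ and removes a bar of length zero. It therefore raises $\operatorname{Pers}$ by at most $N\log2$. Summing over the phases proves the upper bound.

For the lower bound, center the polygon at the origin and let $A$ be its circumradius. By symmetry $F(X)=(1-\gamma)X$, and $\gamma$ is the same at every step by scale invariance. Taking the inner product with $x_i$ gives
$$\gamma A^2=\frac12\sum_jP_{ij}|x_i-x_j|^2\le\frac1N\sum_fK_f|f|^2 .$$
Each of the $N$ sides has affinity at most $\kappa/N$, so $r^2\ge\Lambda\rho^2/\Theta$. Lemma 5.6 now gives
$$\gamma\le\frac{2\kappa r^2}{NA^2}=\frac{8\kappa\sin^2(\pi/N)}N\le\min\Big(\frac12,\frac{8\pi^2\kappa}{N^3}\Big).$$
Each step before the first merge thus lowers $\log r$ by at most $16\pi^2\kappa/N^3$. ∎

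**Remark 5.7.** Rule (N) also needs the perturbation. For a concentrated kernel and a regular polygon, Lemma 3.1 in the plane gives $\sum_jP_{ij}|x_i-x_j|^2\le C\kappa r^2$. The same calculation then yields $T\ge N^2\log(r_0/\zeta)/(C\kappa)$.

## 6. Discussion

The count of $N-1$ merges that Huguet et al. found for the box kernel also governs soft kernels. For almost every dataset each merge costs about $\mu^{-1}\log(1/\zeta)$ steps, and after a small perturbation the total delay caused by competing pairs is nearly linear in $N$. For a concentrated Gaussian kernel under rule (A) and small $\zeta$, the smoothed and worst-case times differ by a factor of order $N^2$. The worst case is attained by the hyperuniform circle, one of the test datasets of [10].

Three limitations remain. First, the smoothed results require $L$ to be at least of order $d$ and $\kappa$ to be small. For the Gaussian kernel this makes $\kappa^{-1}$ exponential in $d$, although for sharp $\alpha$-decay kernels it is polynomial in $d$ and $N$. Second, our worst-case upper bound covers only the Gaussian kernel under rule (A); under rule (N) the scale can increase during a phase. Third, we do not treat bandwidths at which every point has many strongly weighted neighbors. In that regime our proofs of injectivity and volume expansion no longer apply.

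## Appendix A. Proof of Lemma 3.1

The points are $\rho$-separated, so at most $(2u+1)^d$ of them lie within distance $u\rho$ of $x_i$. For $u\ge5/4$ this number is at most $u^{6d}$. Among the points with $u_{ij}>5/4$, the $s$th nearest therefore satisfies $u_{ij}^{6d}\ge s$. The sum of $u_{ij}^{-12d}$ over these points is thus at most $2$. Since $g(u)\le L\kappa u^{-L/2}$ and $L\ge C_0d$,
$$\sum_{j:\,u_{ij}>5/4}u_{ij}^2g_{ij}\le2L\kappa\,(4/5)^{L/2-2-12d}\le\frac\kappa{100}.$$
There are at most $\Delta$ other points, and each has $u_{ij}g_{ij}\le L\kappa$. This gives the second inequality. The third follows from $uk(u)\le g(u)/L$. ∎

## Appendix B. Proof of Lemma 5.6

Rescale so that $\rho^2=\Theta$. Then $K_f=e^{-|f|^2}$, $\sum_fK_f=\kappa$ and $b=5\sqrt\Lambda$. Put
$$Q=\sum_fK_f|f|^2,\qquad\Phi_i=\sum_jK_{ij}(x_j-x_i).$$
The displacement of $x_i$ is $y_i=\Phi_i/q_i$, and $1\le q_i\le\frac32$.

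*Elementary bounds.* We have $Q=\sum_fK_f\log(1/K_f)$, with fewer than $n^2$ terms. By concavity,
$$\kappa\Theta\le\kappa r^2\le Q\le\kappa\log(n^2/\kappa)\le2\kappa\Lambda .$$
Also, $\Lambda/\Theta\le1+\log_2n\le2\sqrt n$, and $|y_i|\le\sqrt{\kappa Q}\le\kappa b$ by Cauchy–Schwarz. This proves every assertion except the decay of the scale.

*Decay in terms of the forces.* Let $\widetilde Q=\sum_fK_f(|f|')^2$, with the old weights and the new lengths. Expanding the squares,
$$\widetilde Q=Q-2\sum_iq_i|y_i|^2+\sum_{\{i,j\}}K_{ij}|y_i-y_j|^2\le Q-2\sum_i|y_i|^2 .$$
Let $\epsilon=(\rho'/\rho)^2$. Rule (A) at the new configuration and Jensen's inequality give
$$1=\sum_f\frac{K_f}\kappa\exp\big(|f|^2-(|f|')^2/\epsilon\big)\ge\exp\big((Q-\widetilde Q/\epsilon)/\kappa\big).$$
Hence $\epsilon\le\widetilde Q/Q$, and so
$$\log\frac\rho{\rho'}\ge\frac{Q-\widetilde Q}{2Q}\ge\frac4{9Q}\sum_i|\Phi_i|^2 .$$
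It remains to show that $Q^{-1}\sum_i|\Phi_i|^2\ge\kappa/(400mn^2)$.

*Case 1: $r^2\ge\Theta+\frac14\log n$.* Then $Q\ge\kappa\Lambda/4$. Choose a root in each component of the graph of pairs of length at most $b$. Let $v_i$ be $x_i$ minus the position of its root. At most $m$ of the $v_i$ are nonzero, and $|v_i|\le mb$. By symmetry of $K$,
$$-\sum_i\langle\Phi_i,v_i\rangle=\sum_{\{i,j\}}K_{ij}\langle x_j-x_i,v_j-v_i\rangle .$$
Within a component, the inner product on the right is $|f|^2$. Across components we have $|f|>b$, and the inner product is at least $|f|^2-3n|f|^2$. The right side is therefore at least $Q-2n^3b^2e^{-b^2}$. This is at least $Q/2$, because $e^{-b^2}=(\kappa/n)^{25}$ and $Q\ge\kappa\log2$. By Cauchy–Schwarz,
$$\frac1Q\sum_i|\Phi_i|^2\ge\frac Q{4m^3b^2}\ge\frac\kappa{400m^3}\ge\frac\kappa{400mn^2}.$$

*Case 2: $r^2<\Theta+\frac14\log n$.* Label a closest pair $\{1,2\}$. Then $K_{12}\ge\kappa n^{-1/4}$. Let $w=(x_2-x_1)/r$ and $I=\{i:\langle x_i-x_1,w\rangle\le0\}$. The forces between points of $I$ cancel, so
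$$\sum_{i\in I}\langle\Phi_i,w\rangle=\sum_{i\in I,\ j\notin I}K_{ij}\langle x_j-x_i,w\rangle\ge K_{12}\,r .$$
Thus $\sum_i|\Phi_i|^2\ge\kappa^2\Theta n^{-3/2}$. Dividing by $Q\le4\kappa\Theta\sqrt n$ gives at least $\kappa/(4n^2)$, which completes the proof. ∎
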